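# The Price of Splitting the Input: A One-Third Law for Multi-Rate Control of Nonholonomic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-rate architectures often partition the input set as $\mathcal U=\mathcal U_m\oplus\mathcal U_l$ between a mid-level planner and a low-level tracker. We ask how much of a symmetric convex set $\mathcal U$ the planner can keep. The tracker must hold the full state in an arbitrarily thin tube, for all planner inputs, under some nonzero disturbance level that does not shrink with the planning period. For stabilizable linear systems any share below one is possible. We show that for every underactuated bracket-generating driftless system with independent input fields, the critical share is exactly one third. The same holds for the force-controlled versions of such systems when the step is two. The impossibility result covers all causal trackers, and the loss disappears when only the total input is constrained. For the unicycle we find the critical curve for all box partitions. For a symmetric Segway model with unconstrained pose we prove the one-third bound for tubes of any size.

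## I. Introduction

Rosolia, Singletary and Ames [1] control a nonlinear system with the sum of two inputs. A Model Predictive Controller (MPC) selects $u_m\in\mathcal U_m$ every $T$ seconds. A fast controller based on Control Barrier Functions (CBFs) adds $u_l\in\mathcal U_l$ to keep the tracking error in a set $\mathcal E$. Actuator limits hold because $\mathcal U_m\oplus\mathcal U_l=\mathcal U$. The guarantees rest on the assumption that the tracker can keep $\mathcal E$ invariant for every $u_m\in\mathcal U_m$ [1, Assumption 1].

In this work, we ask which partitions make such an assumption possible. The tracker is there to cancel model error, so one might expect a small $\mathcal U_l$ to suffice when the model is accurate. For wheeled robots this is false. However small the model error is, a guarantee that is independent of $T$ requires the tracker's share to be at least twice the planner's.

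### A. Related Work

The additive partition comes from tube MPC [2]. It also appears in multi-rate CBF designs [3] and in contraction-based tubes [4]. Other planner–tracker designs compute error bounds numerically [5], or exploit feedback linearization [6] or linearity [7]. These works give sufficient conditions or procedures for a given model. For the unicycle, Sun et al. [8] obtain a planner share tending to $1/\sqrt2$ as the disturbance vanishes. Their tube bounds a point ahead of the axle and leaves the heading free, and their input is not of the above additive form.

The closest impossibility results descend from Brockett's condition [9]. Lizárraga [10] excludes continuous feedback laws that asymptotically track all feasible references. Kvalheim and Koditschek [11], and de Sa and Ames [12], give obstructions to safety under continuous feedback for sets of nonzero Euler characteristic. These results do not rule out thin tubes. Indeed, the transverse function controllers of Morin and Samson [13] achieve practical tracking on Lie groups when the input is unrestricted. The obstruction proved here needs no assumption on the regularity of the controller or the topology of the tube, and it has a sharp constant.

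We borrow extremal aiming from differential games [14], and the use of fast loops in the kernel of the first variation from geometric control [15]. Our planner is analogous to reflection coupling of diffusions. A related gap between causal and noncausal couplings on the Heisenberg group was found in [16].

### B. Contribution

There are three contributions. First, we prove that a planner share above $1/3$ fails for every system in two classes: underactuated driftless systems and their force-controlled versions. For thin tubes, no causal tracker tolerates more than an $O(T)$ disturbance, even when the planner is confined to a small region. The main step is the construction of a function that the planner can prevent the tracker from decreasing.

Second, we prove that every share below $1/3$ works for bracket-generating driftless systems, and for force-controlled systems of step two. The total input of our controller barely exceeds $\mathcal U_m$. Thus nearly two thirds of the actuator range is reserved but never used, and constraining only $u_m+u_l$ recovers it.

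Third, we study two robots. For the unicycle we determine the order of the tolerable disturbance on both sides of the critical curve of box partitions. For a symmetric Segway model we show that worst-case linearization error alone, with no disturbance, forces the one-third bound.

Sections II and III give the background and the problem. Section IV builds the tools for each layer, Section V proves the one-third law, and Section VI treats the two robots.

## II. Preliminaries

**Notation:** The Euclidean norm is $|\cdot|$ and the Minkowski sum is $\oplus$. A *body* is a compact convex set with nonempty interior that is symmetric about the origin. Smooth means $C^\infty$.

**Brackets:** Let $G=[g_1,\dots,g_d]$ be a smooth $n\times d$ matrix function on $\mathbb R^n$, and let $\mathcal X_p\subset\mathbb R^n$ be compact. We say that $G$ has *step at most $r$* if the Lie brackets of the $g_i$ of length at most $r$ span $\mathbb R^n$ at each point of $\mathcal X_p$. For a body $\mathcal U_m$, let $D(p,p')$ be the infimal time needed to steer $\dot p=G(p)u$, $u\in\mathcal U_m$, from $p$ to $p'$. It is symmetric and satisfies the triangle inequality. If the step is at most $r$, the ball–box estimate [17] gives
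$$D(p,p')\le C|p-p'|^{1/r}\tag{1}$$
for $p'\in\mathcal X_p$ and $|p-p'|$ small.

**Symplectic Geometry:** We use two classical facts.

- **(S1)** If a symplectic form restricts to a form of constant rank on a submanifold $\Sigma$, then each point of $\Sigma$ is the origin of symplectic coordinates in which $\Sigma$ is a linear subspace [18, Theorem 21.2.4]; see also [19].
- **(S2)** The graph of a gradient is a Lagrangian submanifold of $T^*\mathbb R^k$. Conversely, a Lagrangian submanifold transverse to the fibers is locally the graph of a gradient.

## III. Problem Formulation

We first introduce the systems and the two layers. We then state the objective and illustrate it on an example.

**System Model:** We consider *kinematic* systems, with state $x=p\in\mathbb R^n$,
$$\dot p=G(p)u+w,\tag{2}$$
and *force-controlled* systems, with state $x=(p,q)\in\mathbb R^n\times\mathbb R^d$,
$$\dot p=G(p)q+w,\qquad \dot q=F(x)+H(x)u.\tag{3}$$
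The measurable disturbance $w$ represents slip or model mismatch. The planner is confined to $\mathcal X=\mathcal X_p$ for (2), and to $\mathcal X=\mathcal X_p\times\mathcal X_q$ for (3).

**Assumption 1.** The functions $G,F,H$ are smooth, $G(p)$ has rank $d<n$, $H(x)$ is invertible, and $F(p,0)=0$. The sets $\mathcal X_p,\mathcal X_q$ are compact, $\operatorname{int}\mathcal X_p\ne\emptyset$, and $0\in\operatorname{int}\mathcal X_q$.

**Planner and Tracker:** Let $\mathcal U_m,\mathcal U_l\subset\mathbb R^d$ be bodies with $\mathcal U_m\oplus\mathcal U_l=\mathcal U$. The planner input $u_m(t)\in\mathcal U_m$ is constant on each period $[iT,(i+1)T)$. The reference $\bar x$ solves the system equations with $u=u_m$ and $w=0$. The plant receives $u=u_m+u_l$. Both start from the same state in $\mathcal X$, with $q(0)=0$ for (3).

A *tracker* is any causal map from $(x(0),u_m,w)$ to a measurable signal $u_l(t)\in\mathcal U_l$. It may depend on $T$, be discontinuous, use memory, and observe the current values of $u_m$ and $w$. By causality, a planner that chooses each input from the earlier history produces a well-defined run against any tracker.

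**Synthesis Objectives:** Fix a tube radius $\varepsilon>0$. A tracker *tolerates* $\delta$ if, for all initial states, all planner inputs and all $w$ with $|w(t)|\le\delta$,
$$|x(iT)-\bar x(iT)|\le\varepsilon\quad\text{whenever }\bar x([0,iT])\subset\mathcal X.\tag{4}$$
Let $\delta^*(\varepsilon,T)$ be the supremum of the levels tolerated by some tracker. The partition is *robust* if
$$\liminf_{T\to0}\delta^*(\varepsilon,T)>0\quad\text{for every }\varepsilon>0.$$
The *proportional partition with share $s\in(0,1)$* is $\mathcal U_m=s\mathcal U$, $\mathcal U_l=(1-s)\mathcal U$. For comparison, every partition is robust for a stabilizable linear system, since linear feedback makes both $x-\bar x$ and $u_l$ of order $\delta$.

**Remark 1.** A CBF inequality imposed for all $u_m\in\mathcal U_m$ does not involve $T$. If it makes a bounded set $\mathcal E\ni0$ invariant for all $|w|\le\delta$, it gives (4) for every $T$, with $\varepsilon$ the radius of $\mathcal E$. The planner of [1] may also reset $\bar x$. However, the feasibility proof there uses the shifted plan without a reset, so it relies on this invariance.

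**Navigation Example:** Consider the unicycle, with $p=(X,Y,\theta)$ and $u=(v,\omega)$:
$$\dot p=(v\cos\theta,\ v\sin\theta,\ \omega)+w.\tag{5}$$
Start at the origin with $w=(0,\delta,0)$, and suppose that the planner could instantly play $u_m=-u_l/2$. This input is admissible when $\mathcal U_l\subset2\mathcal U_m$, that is, when $s\ge1/3$. Then $u=-u_m$, so $\theta=-\bar\theta$ and
$$\tfrac{d}{dt}(Y-\bar Y)=v\sin\theta-v_m\sin\bar\theta+\delta=\delta .$$
Every parking maneuver of the tracker is mirrored by the planner, and the mirror image moves sideways by the same amount.

**Strategy Overview:** A general system has no such reflection symmetry. Moreover, the planner must hold its input and remain in $\mathcal X$. We will replace $Y-\bar Y$ by a function $\Psi$ that is exactly conserved by a slightly deformed mirror motion, and that also confines the planner. In the other direction, a tracker with more than twice the planner's authority can cancel $u_m$ and still outrun the reference.

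## IV. Multi-Rate Strategies

In this section we prepare a correction maneuver for the tracker. Afterwards, we construct the function $\Psi$ for the planner.

### A. Low-Level Control

For force-controlled systems the tracker will follow a delayed copy of the reference, whose near future is known. The next result corrects errors along such a known segment.

**Proposition 1.** *Let Assumption 1 hold and let $G$ have step at most two. There is $C>0$ such that the following holds for all small $\tau,\eta>0$. Let $(\hat p,\hat q):[0,\tau]\to\mathcal X_p\times\mathcal X_q$ satisfy $\dot{\hat p}=G(\hat p)\hat q$, and let $|p(0)-\hat p(0)|\le\eta$. Then there is a smooth $\tilde q$, compactly supported in $(0,\tau)$, with $|\tilde q|+|\dot{\tilde q}|\le C\sqrt\eta/\tau^2$, such that the solution of $\dot p=G(p)(\hat q+\tilde q)$ satisfies $|p(\tau)-\hat p(\tau)|\le\eta/2$.*

**Proof:** Let $E(p,\nu)$ be the time-one state of $p'=G(p)\nu$ started at $p$. On a uniform neighborhood of $\mathcal X_p\times\{0\}$ in $\mathbb R^n\times L^\infty$, this map is smooth with bounded derivatives up to order three. At $\nu=0$, Picard iteration gives
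$$E_p=I,\qquad E_\nu\nu=G\int_0^1\nu,\qquad \tfrac12E_{\nu\nu}(\gamma',\gamma')=\sum_{i<j}[g_i,g_j]\int_0^1\gamma_i\gamma_j',\tag{6}$$
where $\gamma(0)=\gamma(1)=0$. The reference corresponds to $\nu_0=\tau\hat q(\tau\,\cdot)=O(\tau)$. Hence the derivatives at $(\hat p(0),\nu_0)$ differ from (6) by $O(\tau)$.

By the step assumption and compactness, there are uniformly bounded $\lambda\in\mathbb R^d$ and $\lambda_{ij}\in\mathbb R$ with
$$\hat p(0)-p(0)=\eta\Big(G\lambda+\sum_{i<j}\lambda_{ij}[g_i,g_j]\Big),\tag{7}$$
where the fields are evaluated at $\hat p(0)$.

For each pair $i<j$ and each sign, fix in advance $n+1$ smooth loops in the $(i,j)$ coordinate plane with $\int\gamma_i\gamma_j'=\pm1$. Let all these loops have disjoint compact supports in $(0,1)$. For each pair, take the loops whose sign is that of $\lambda_{ij}$. Some nontrivial linear combination of them has its derivative in $\ker E_\nu(\hat p(0),\nu_0)$, since this imposes only $n$ linear conditions. Scale it so that its squared coefficients sum to $|\lambda_{ij}|$. The sum $\gamma$ over all pairs satisfies
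$$E_\nu(\hat p(0),\nu_0)\gamma'=0,\qquad \int_0^1\gamma_i\gamma_j'=\lambda_{ij}.$$

Let $\chi$ be a fixed smooth bump in $(0,1)$ with integral one, and set $\tilde\nu=\sqrt\eta\,\gamma'+\eta\chi\lambda$. Taylor's formula, together with (6) and (7), yields
$$E(p(0),\nu_0+\tilde\nu)-\hat p(\tau)=O(\tau\eta+\eta^{3/2}).$$
For small $\tau$ and $\eta$ this has norm at most $\eta/2$. Take $\tilde q(t)=\tilde\nu(t/\tau)/\tau$. ∎

### B. Mid-Level Planning

Under Assumption 1, the set
$$\mathcal S=\{(p,\xi):G(p)^\top\xi=0\}\subset T^*\mathbb R^n$$
is a vector bundle of rank $n-d\ge1$. Call $(p_0,\xi_0)\in\mathcal S$ *regular* if $p_0\in\operatorname{int}\mathcal X_p$, $|\xi_0|=1$, and the symplectic form has constant rank on $\mathcal S$ near this point.

Regular points exist. Indeed, take a point of maximal rank among those with $p\in\operatorname{int}\mathcal X_p$ and $\xi\ne0$. The rank is lower semicontinuous, hence constant near that point. It is also unchanged when $\xi$ is multiplied by a nonzero scalar.

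Write $z=(p,\bar p)$ and $z_0=(p_0,p_0)$. To a function $\Psi(z)$ we associate
$$a=G(p)^\top\nabla_p\Psi,\qquad b=G(\bar p)^\top\nabla_{\bar p}\Psi,\qquad \ell=a+b.$$
For $K_0\in\mathbb R^{d\times d}$ and $\nu\in\mathbb R^d$, the *mirror motion* is
$$\dot p=G(p)(I-K_0)\nu,\qquad \dot{\bar p}=-G(\bar p)K_0\nu.\tag{8}$$
The derivative of $\Psi$ along it is $(a-K_0^\top\ell)^\top\nu$. The next result turns approximate conservation along (8) into an exact identity.

**Proposition 2.** *Let Assumption 1 hold and let $(p_0,\xi_0)$ be regular. Suppose that $\Psi_0$ is smooth near $z_0$ and that*

1. *$\nabla\Psi_0(z_0)=(\xi_0,-\xi_0)$ and $\Psi_0(p,p)=-|p-p_0|^2$;*
2. *for each $\nu$, the derivative of $\Psi_0$ along (8) is $O(|z-z_0|^2)$.*

*Then near $z_0$ there are a smooth function $\Psi=\Psi_0+O(|z-z_0|^3)$ and a smooth matrix $K(z)$, with $K(z_0)=K_0$, such that*
$$a^\top\nu+b^\top\bar\nu=\ell^\top\big(\bar\nu+K(\nu-\bar\nu)\big)\quad\text{for all }\nu,\bar\nu\in\mathbb R^d.\tag{9}$$
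*For $K_0=I/2$, such a function $\Psi_0$ always exists.*

**Proof:** First, we construct $\Psi$. The symplectic form of $T^*\mathbb R^{2n}$ has constant rank on $\Sigma=\mathcal S\times\mathcal S$ near the point $(z_0,(\xi_0,-\xi_0))$. Take the coordinates of (S1) centered there. In these coordinates, let $\Lambda$ be the linear subspace tangent to the graph of $\nabla\Psi_0$.

The submanifold $\Lambda$ is Lagrangian and is transverse to the original fibers at the base point. By (S2), it is locally the graph of a gradient $\nabla\Psi$. We normalize $\Psi(z_0)=0$. Since the two graphs are tangent, $\Psi-\Psi_0=O(|z-z_0|^3)$. Therefore condition 2 also holds for $\Psi$:
$$a-K_0^\top\ell=O(|z-z_0|^2).\tag{10}$$

Next, we construct $K$. Identify $\Lambda$ with a neighborhood of $z_0$ by projection. Then $(a,b)$ is the restriction to $\Lambda$ of the submersion $(G(p)^\top\xi,\,G(\bar p)^\top\bar\xi)$ that defines $\Sigma$. Both $\Lambda$ and $\Sigma$ are linear in the chosen coordinates. Hence $\mathcal Z=\{a=b=0\}=\Lambda\cap\Sigma$ is a submanifold, and at $z_0$
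$$T\mathcal Z=T\Lambda\cap T\Sigma=\ker \mathrm d(a,b).\tag{11}$$

Choose coordinates $(y,y')$ centered at $z_0$ with $\mathcal Z=\{y=0\}$. By Hadamard's lemma, $a=A(z)y$ and $\ell=B(z)y$ for smooth matrices $A$ and $B$. Equation (10) gives $A(z_0)=K_0^\top B(z_0)$. Thus $B(z_0)y=0$ implies $A(z_0)y=0$, and then (11) implies $y=0$. So $B$ has a smooth left inverse $B^+$ near $z_0$. Set
$$K^\top=K_0^\top+(A-K_0^\top B)B^+.$$
If there are no $y$ coordinates, then $a=b=0$ and we take $K=K_0$. In both cases $K(z_0)=K_0$ and $K^\top\ell=a$, which is (9).

Finally, let $K_0=I/2$. Take a smooth local section $\alpha$ of $\mathcal S$ with $\alpha(p_0)=\xi_0$. With $p_c=(p+\bar p)/2$ and $e=p-\bar p$, define
$$\Psi_0=\alpha(p_c)^\top e-|p_c-p_0|^2.$$
Condition 1 is immediate. Along (8) we have $\dot p_c=O(|e|)$ and $\dot e=G(p_c)\nu+O(|e|^2)$. Since $\alpha^\top G=0$, we get $\dot\Psi_0=O(|e|^2+|e||p_c-p_0|)$, which is condition 2. ∎

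Exactness of (9) is essential. With $\Psi_0$ alone, the remainder would not vanish with $T$, and it could mask any sufficiently small disturbance.

## V. Safety Guarantees and Limits

We first show that tracking needs hardly more total input than planning.

**Theorem 1.** *Let Assumption 1 hold. Consider either system (2) with step at most $r$, or system (3) with step at most two. For all $\mu,\varepsilon>0$ there are $\delta>0$ and a causal controller, both independent of $T$, such that*
$$u(t)\in(1+\mu)\mathcal U_m,\qquad |x(t)-\bar x(t)|\le\varepsilon$$
*for all planner inputs and all $|w|\le\delta$, as long as $\bar x$ stays in $\mathcal X$. Consequently, the partition is robust if $2\mathcal U_m\subset\operatorname{int}\mathcal U_l$.*

**Proof:** The controller works in cycles of a small length $\tau$, unrelated to $T$.

*Case 1: system (2).* We maintain the inequality
$$D\big(p(k\tau),\bar p(k\tau)\big)<(1+\mu)\tau,\tag{12}$$
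which holds for $k=0$. By (12) and time rescaling, some input with values in $(1+\mu)\mathcal U_m$ steers the undisturbed plant to $\bar p(k\tau)$ in time $\tau$. Apply this input.

For small $\tau$, Gronwall's inequality shows that the plant misses this point by at most $2\delta\tau$. Meanwhile, the reference moves by at most $\tau$ in the distance $D$. By (1), inequality (12) is restored if $C(2\delta\tau)^{1/r}<\mu\tau$. This holds for $\delta=c\tau^{r-1}$ with $c$ small. During the cycle $|p-\bar p|=O(\tau)$, so we take $\tau$ small in terms of $\varepsilon$.

*Case 2: system (3).* Extend the reference to negative times by keeping it at rest with $u_m=0$. Let $\hat x(t)=\bar x(t-\tau)$. At time $k\tau$, the signal $\hat x$ is known for the whole coming cycle. We maintain $q=\hat q$ and $|p-\hat p|\le\eta$ at the start of each cycle. Take $\tilde q$ from Proposition 1 and apply
$$u=H(x)^{-1}\big(\dot{\hat q}+\dot{\tilde q}-F(x)\big).$$
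Then $q=\hat q+\tilde q$. If $\delta$ is a small multiple of $\eta$, the disturbance moves the endpoint by at most $\eta/2$, so both conditions are restored.

Fix $\tau$ so small that $|\hat x-\bar x|\le\varepsilon/2$. As $\eta\to0$, both $x-\hat x$ and $u(t)-u_m(t-\tau)$ tend to zero uniformly. Small $\eta$ therefore gives the claim.

In both cases, $u_l=u-u_m\in(2+\mu)\mathcal U_m$. If $2\mathcal U_m\subset\operatorname{int}\mathcal U_l$, this set lies in $\mathcal U_l$ for small $\mu$. ∎

This tracker spends about half of its authority on canceling $u_m$. Next, we show that no tracker can improve on the resulting factor of two. No bracket condition is needed.

**Theorem 2.** *Let Assumption 1 hold for system (2) or (3), and let $\mathcal U_l\subset\operatorname{int}(2\mathcal U_m)$. There are $\varepsilon_0,T_0,C>0$ such that*
$$\delta^*(\varepsilon,T)\le CT\quad\text{for all }\varepsilon\le\varepsilon_0,\ T\le T_0.$$

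**Proof:** Take a regular point $(p_0,\xi_0)$, and take $\Psi,K$ from Proposition 2 with $K_0=I/2$. Start from $x_0=p_0$ for (2), and from $x_0=(p_0,0)$ for (3). Use the constant disturbance $w=\delta\xi_0$ with $\delta\le1$.

Let $\mathcal N=\{|x-x_0|\le\rho,\ |\bar x-x_0|\le\rho\}$. Choose $\rho$ so small that on $\mathcal N$ we have $\bar x\in\mathcal X$ and
$$K\mathcal U_l\subset\mathcal U_m,\qquad \xi_0^\top\nabla_p\Psi\ge\tfrac12,\qquad \Psi(\bar p,\bar p)\le-\tfrac12|\bar p-p_0|^2.\tag{13}$$
We claim that, against any tracker, the planner can enforce
$$\dot\Psi\ge\delta/2-C_1T\tag{14}$$
until $(x,\bar x)$ leaves $\mathcal N$. Here $C_1>0$ is independent of $\delta$ and $T$.

*Case 1: system (2).* By (9) and (13),
$$\dot\Psi\ge\ell^\top(u_m+Ku_l)+\delta/2.$$
Let $\ell_i$ be the value of $\ell$ at time $iT$. The planner maximizes $\ell_i^\top u_m$ over $\mathcal U_m$. Since $-Ku_l\in\mathcal U_m$, we have $\ell_i^\top(u_m+Ku_l)\ge0$ throughout the period. Also $\ell-\ell_i=O(T)$, which proves (14).

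*Case 2: system (3).* Let $\sigma=\bar q+K(q-\bar q)$. By (9) and (13), $\dot\Psi\ge\ell^\top\sigma+\delta/2$. It suffices to keep $\sigma=O(T)$. With $H_0=H(x_0)$,
$$\dot\sigma=(I-K)\dot{\bar q}+K\dot q+\dot K(q-\bar q)=H_0(u_m+u_l/2)+R.$$
The remainder $R$ tends to zero uniformly on $\mathcal N$ as $\rho\to0$, because $F(x_0)=0$ and $\dot K$ is bounded. By hypothesis, $H_0\mathcal U_m$ contains the $2\beta$-neighborhood of $\frac12H_0\mathcal U_l$ for some $\beta>0$. Shrink $\rho$ so that $|R|\le\beta$, and let $M$ bound $|\dot\sigma|$ on $\mathcal N$.

The planner minimizes $\sigma_i^\top H_0u_m$, where $\sigma_i=\sigma(iT)$. Then $\sigma_i^\top\dot\sigma\le-\beta|\sigma_i|$ during the period, so
$$|\sigma_{i+1}|^2\le|\sigma_i|^2-2\beta T|\sigma_i|+M^2T^2.$$
Thus $|\sigma_i|$ cannot increase when it exceeds $M^2T/(2\beta)$. Since $\sigma_0=0$, we obtain $|\sigma|\le(M^2/(2\beta)+2M)T$, which proves (14).

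Now let $\delta=4C_1T$, with $T$ small, and suppose that some tracker tolerates $\delta$ with radius $\varepsilon_0$. While the pair is in $\mathcal N$, we have $|x-\bar x|\le\varepsilon_0+O(T)\le2\varepsilon_0$. Let $C_2$ be a Lipschitz constant of $\Psi$. From (13), (14) and $\Psi(z_0)=0$,
$$0\le\Psi(p,\bar p)\le-\tfrac12|\bar p-p_0|^2+2C_2\varepsilon_0.$$
In Case 2 we also have $|\bar q|\le|\sigma|+2\|K\|\varepsilon_0$.

Choose $\varepsilon_0$, and then $T_0$, small enough that these bounds keep $x$ and $\bar x$ within $\rho/2$ of $x_0$. The pair then never leaves $\mathcal N$. But (14) gives $\dot\Psi\ge C_1T$ for all time, while $\Psi$ is bounded on $\mathcal N$. This contradiction shows that $\delta^*(\varepsilon_0,T)\le4C_1T$. Smaller radii follow by monotonicity. ∎

**Corollary 1 (One-third law).** *For the systems of Theorem 1, the proportional partition is robust if $s<1/3$ and is not robust if $s>1/3$. If the constraint $u_l\in\mathcal U_l$ is replaced by $u_m+u_l\in\mathcal U$, then every $s<1$ is robust.*

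**Proof:** For the first claim, compare $1-s$ with $2s$ in Theorems 1 and 2. For the second, apply Theorem 1 with $(1+\mu)s\le1$. ∎

**Remark 2.** Preview is a second remedy for system (3) of step two. Suppose that the planner commits to its inputs a fixed time ahead. Then Case 2 of Theorem 1 applies with $\hat x=\bar x$, and $u_l\to0$ as $\eta\to0$. Every partition then works.

## VI. Results

We now consider partitions that are not proportional. Afterwards, we consider a robot whose velocity dynamics are underactuated, so that it is not of the form (3).

### A. Unicycle

For system (5), let $\mathcal X$ be compact with nonempty interior, and let
$$\mathcal U_m=[-V_m,V_m]\times[-\Omega_m,\Omega_m],\qquad \mathcal U_l=[-V_l,V_l]\times[-\Omega_l,\Omega_l].$$
The relevant quantity is
$$\kappa=\frac{V_m}{V_l}+\frac{\Omega_m}{\Omega_l}.$$

**Theorem 3.** *Fix a box partition with $\kappa\ne1$. There are $c,C,\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and $T\le c\varepsilon$,*
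$$c\varepsilon\le\delta^*(\varepsilon,T)\le C\varepsilon\ \text{ if }\kappa<1,\qquad cT\le\delta^*(\varepsilon,T)\le CT\ \text{ if }\kappa>1.$$

**Proof:** First, we prove the upper bounds. After a rigid motion, assume $0\in\operatorname{int}\mathcal X$. If the planner rests at the origin and $w=(0,\delta,0)$, then (4) implies $\dot Y\ge\delta-V_l(\varepsilon+\Omega_lT)$. Hence $\delta^*\le C\varepsilon$.

If $\kappa>1$, choose positive $k_1<V_m/V_l$ and $k_2<\Omega_m/\Omega_l$ with $k_1+k_2=1$. Then $K_0=\operatorname{diag}(k_1,k_2)$ satisfies $K_0\mathcal U_l\subset\operatorname{int}\mathcal U_m$. The point $p_0=0$, $\xi_0=(0,1,0)$ is regular, because $\cos\theta\,\mathrm dY-\sin\theta\,\mathrm dX$ is a contact form. Define
$$X_c=k_1X+k_2\bar X,\qquad \theta_c=k_2\theta+k_1\bar\theta,$$
$$\Psi_0=Y-\bar Y-\theta_c(X-\bar X)-X_c^2-\bar Y^2-\theta_c^2.$$
Along (8) we have $\dot\theta_c=0$, and $\dot X_c$ and $\dot{\bar Y}$ are $O(|z|)$. Furthermore,
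$$\dot X-\dot{\bar X}=\nu_1+O(|z|^2),\qquad \dot Y-\dot{\bar Y}=\nu_1\theta_c+O(|z|^3).$$
So Proposition 2 applies. The kinematic part of the proof of Theorem 2 uses only the conclusion of Proposition 2 and the inclusion $K_0\mathcal U_l\subset\operatorname{int}\mathcal U_m$. It therefore gives $\delta^*\le CT$.

Next, we prove the lower bounds. For a small scale $h$, let $(hy_1,h^2\zeta)$ be the position error in the frame of the reference, and let $hy_2=\theta-\bar\theta$. Measure time in units of $h$, and let $\delta=\eta h$ with $\eta\le1$. On bounded sets of $(y,\zeta)$, the error dynamics are
$$y'=u_l+O(h),\qquad \zeta'=(v_m+v_l)y_2-\omega_my_1+O(h+\eta).\tag{15}$$

Call a Lipschitz loop $\gamma:[0,L]\to\mathbb R^2$ based at $0$ a *gait* if $\gamma'$ stays in a compact subset of $\operatorname{int}\mathcal U_l$ and
$$J=\int_0^L\big((v_m+\gamma_1')\gamma_2-\omega_m\gamma_1\big)\ge1$$
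for all planner inputs under consideration. These inputs will be either all signals with values in $\mathcal U_m$, or all constant ones. Both classes are invariant under negation and time reversal, so the reversed loop has $J\le-1$.

Given a gait, the tracker works in cycles of length $L$. At the start of each cycle it selects the orientation of $\gamma$ for which $J\zeta\le0$, and it applies $u_l=\gamma'-y(0)/L$. Suppose that $|y|\le\beta$ and $|\zeta|\le Z:=\sup|J|+1$ at that time. For small $\beta$ the input is admissible. By (15), the cycle ends with $y=O(h)$, and $\zeta$ changes by $J+O(\beta+h+\eta)$. Choosing $\beta$ and $\eta$ small, and then $h$ small, preserves both bounds. Hence the disturbance $\eta h$ is tolerated with error $O(h)$. It remains to find gaits.

*Case 1: $\kappa<1$.* Choose $V<V_l$ and $\Omega<\Omega_l$ with $V_m/V+\Omega_m/\Omega<1$. Traverse clockwise the rhombus with vertices $(\pm V,0)$ and $(0,\pm\Omega)$, spending unit time on each edge. One lap has $\int\gamma_2\gamma_1'=2V\Omega$, $\int|\gamma_2|=2\Omega$ and $\int|\gamma_1|=2V$. For every planner signal, its contribution to $J$ is therefore at least
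$$2V\Omega\,(1-V_m/V-\Omega_m/\Omega)>0.$$
Join the rhombus to the origin by a slow segment, and use enough laps to obtain a gait. Take $h$ to be a small multiple of $\varepsilon$.

*Case 2: $\kappa>1$.* Slowly traverse a clockwise loop of unit area based at $0$, and then its image under $y\mapsto-y$. The combined loop has $\int\gamma=0$, so $J=2$ for every constant planner input. Take $h=T/L$, so that cycles coincide with planner periods. Then $\delta=\eta T/L$ is tolerated with error $O(T)\le\varepsilon$. ∎

In particular, the order $T$ in Theorem 2 cannot be improved in general. Equal shares on the two channels recover the value $1/3$. No robust box partition gives the planner half of either channel.

### B. Segway

Let $(X,Y)$ be the midpoint of the axle, let $\psi$ be the rod angle, and let $q=(v,\omega,\psi,\dot\psi)$. The pose obeys (5), and
$$\dot q=F(q)+H(q)u,\tag{16}$$
where $u$ collects the wheel torques. We keep the definitions of Section III.

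**Assumption 2.** The functions $F$ and $H$ are smooth and affine in $v$, with $F(-q)=-F(q)$ and $H(-q)=H(q)$. The set $\mathcal X$ contains every state with $|q|\le\varepsilon$.

The parity conditions hold for a robot with front–back and left–right symmetry. The last condition leaves the planner's pose unconstrained, as does [1, Assumption 1].

The planner in [1] uses linearized dynamics. We call a planner *$\Delta$-linearized* if, on each period, $\bar x$ follows the first-order Taylor expansion of the model about some point within distance $\Delta$ of $(\bar x(iT),u_m(iT))$. The tracker is told this point at time $iT$.

**Theorem 4.** *Fix $\varepsilon>0$, let Assumption 2 hold, and let $\mathcal U_l\subset2\mathcal U_m$.*

1. *With the exact planning model, $\delta^*(\varepsilon,T)\to0$ as $T\to0$.*
2. *Let $\varepsilon<\pi$, $\Delta>0$ and $w=0$. For all small $T$, no tracker achieves (4) against all $\Delta$-linearized planners.*

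**Proof:** Start at the origin and suppose that (4) holds. The planner applies zero on the first period. On each later period it applies $-\frac12$ times the mean of $u_l$ over the preceding period. This input lies in $\mathcal U_m$, and telescoping gives
$$P(t):=\int_0^t(2u_m+u_l)=O(T).$$

In part 1, fix any $\delta>0$ and take $w=(0,\delta,0)$. In part 2, linearize about $(\bar x(iT),u_m(iT))$ with the heading increased by $\Delta_1\in(0,\Delta/2]$ and the speed increased by $\Delta_2=\Delta/2$. Equation (16) is affine in $v$ and independent of $\theta$. Hence, in both parts,
$$\dot{\bar q}=F(\bar q)+H(\bar q)u_m+O(T).$$

Fix a horizon $t_1$ independent of $T$, and stop early if $|q|$ or $|\bar q|$ reaches $\varepsilon$. Until then, the parity conditions show that $\sigma=q+\bar q$ satisfies
$$\dot\sigma=H(q)\dot P+O(|\sigma|+T).$$
Since $\dot q$ is bounded, integration by parts gives $\int_0^tH(q)\dot P=O(T)$. Gronwall's inequality then gives $\sigma=O(T)$, with constants depending on $t_1$.

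Together with $|q-\bar q|\le\varepsilon+O(T)$, this yields $|q|,|\bar q|\le\varepsilon/2+O(T)$. So for small $T$ there is no early stop, and $\bar x$ stays in $\mathcal X$. Integrating $\omega+\bar\omega$ gives $\theta+\bar\theta=O(T)$. Therefore, on $[0,t_1]$,
$$v\sin\theta=\bar v\sin\bar\theta+O(T),\qquad |\bar\theta|\le\varepsilon/2+O(T).\tag{17}$$

In part 1, (17) gives
$$\tfrac{d}{dt}(Y-\bar Y)\ge\delta-O(T).\tag{18}$$
In part 2, the linearized model reads
$$\begin{aligned}\dot{\bar Y}&=\bar v\sin(\bar\theta+\Delta_1)-(\bar v+\Delta_2)\Delta_1\cos(\bar\theta+\Delta_1)+O(T)\\&\le\bar v\sin\bar\theta-\Delta_1\Delta_2\cos\bar\theta+C_3\Delta_1^2+O(T),\end{aligned}$$
where $C_3$ depends only on $\varepsilon$ and $\Delta$. Choose $\Delta_1$ so small that
$$\delta:=\Delta_1\Delta_2\cos(\varepsilon/2)-C_3\Delta_1^2>0.$$
By (17), inequality (18) holds with this $\delta$, which does not depend on $t_1$.

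Finally, take $t_1=2\varepsilon/\delta$. At the last sampling time before $t_1$, we have $Y-\bar Y\ge2\varepsilon-O(T)$. For small $T$ this contradicts (4). ∎

Thus, for this model, a $T$-independent certificate for a tube of radius below $\pi$ that covers all nearby linearizations requires $s<1/3$ in a proportional partition. This is a statement about worst-case guarantees. A particular MPC need not behave like the mirror planner, so there is no conflict with the experiments in [1].

## VII. Conclusions

We determined the cost of partitioning the input between a planner and a tracker. For bracket-generating kinematic systems and force-controlled systems of step two, under Assumption 1, the critical planner share is one third. The cost is due to the separate constraint on $u_l$, and it vanishes when only the total input is constrained.

We did not decide the boundary cases $s=1/3$ in Corollary 1 and $\kappa=1$ in Theorem 3. For the Segway, and for force-controlled systems of step above two, we proved only the impossibility direction.

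## References

[1] U. Rosolia, A. Singletary, A. D. Ames, "Unified multi-rate control: from low-level actuation to high-level planning," arXiv:2012.06558.

[2] D. Q. Mayne, M. M. Seron, S. V. Raković, "Robust model predictive control of constrained linear systems with bounded disturbances," *Automatica* 41, 2005.

[3] U. Rosolia, A. D. Ames, "Multi-rate control design leveraging control barrier functions and model predictive control policies," arXiv:2004.01761.

[4] P. Zhao et al., "Tube-certified trajectory tracking for nonlinear systems with robust control contraction metrics," arXiv:2109.04453.

[5] S. L. Herbert et al., "FaSTrack: a modular framework for fast and guaranteed safe motion planning," *IEEE CDC*, 2017.

[6] N. Csomay-Shanklin, A. J. Taylor, U. Rosolia, A. D. Ames, "Multi-rate planning and control of uncertain nonlinear systems: model predictive control and control Lyapunov functions," arXiv:2204.00152.

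[7] C. Stamouli, A. Tsiamis, M. Morari, G. J. Pappas, "Layered multirate control of constrained linear systems," arXiv:2504.10461.

[8] Z. Sun, L. Dai, K. Liu, Y. Xia, K. H. Johansson, "Robust MPC for tracking constrained unicycle robots with additive disturbances," *Automatica* 90, 2018; see also arXiv:1703.03101.

[9] R. W. Brockett, "Asymptotic stability and feedback stabilization," in *Differential Geometric Control Theory*, Birkhäuser, 1983.

[10] D. A. Lizárraga, "Obstructions to the existence of universal stabilizers for smooth control systems," *Math. Control Signals Systems* 16, 2004.

[11] M. D. Kvalheim, D. E. Koditschek, "Necessary conditions for feedback stabilization and safety," arXiv:2106.00215.

[12] M. de Sa, A. D. Ames, "Topological obstructions to the existence of control barrier functions," arXiv:2603.18422.

[13] P. Morin, C. Samson, "Practical stabilization of driftless systems on Lie groups: the transverse function approach," *IEEE Trans. Automat. Control* 48, 2003.

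[14] N. N. Krasovskii, A. I. Subbotin, *Game-Theoretical Control Problems*, Springer, 1988.

[15] A. A. Agrachev, Yu. L. Sachkov, *Control Theory from the Geometric Viewpoint*, Springer, 2004.

[16] M. Bonnefont, N. Juillet, "Couplings in $L^p$ distance of two Brownian motions and their Lévy area," *Ann. Inst. H. Poincaré Probab. Statist.* 56, 2020.

[17] A. Nagel, E. M. Stein, S. Wainger, "Balls and metrics defined by vector fields I: basic properties," *Acta Math.* 155, 1985.

[18] L. Hörmander, *The Analysis of Linear Partial Differential Operators III*, Springer, 1985.

[19] C.-M. Marle, "Sous-variétés de rang constant d'une variété symplectique," *Astérisque* 107–108, 1983.
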